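\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Upd}{Update}

\title{Dictionary learning under a spark condition alone:\\ Exact Recovery in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

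\begin{document}
\maketitle

\begin{abstract}
We show that overcomplete dictionaries can be learned efficiently however badly they are conditioned. Let $A^*$ be a $d\times r$ matrix with $r=\mathrm{poly}(d)$ in which every $d$ columns are linearly independent. Each sample is a sum of a Poisson number of random columns with random signs, with mean at most $d^{c_0}$, where $c_0>0$ is a small universal constant. Our algorithm recovers $A^*$ exactly. Its time and sample complexity are polynomial in $d$ even when the $d\times d$ submatrices have condition number $2^{\mathrm{poly}(d)}$. It needs no incoherence, restricted isometry, operator norm bound or initialization. The algorithm alternates between a sparse regression step and a dictionary update, starting from zero. For an arbitrary dictionary, this iteration converges linearly modulo a subspace of small dimension, to a list that contains every column. It does so without identifying the support or the signs of any sample.
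\end{abstract}

\section{Introduction}
Dictionary learning asks for a matrix $A^*\in\R^{d\times r}$ given independent samples
\begin{equation}\label{eq:model}
y=A^*x^*,
\end{equation}
where each $x^*$ is unknown and has about $s$ non-zero entries. The columns of $A^*$ are called atoms, and the dictionary is overcomplete when $r>d$.

The classical condition for uniqueness of this factorization is algebraic. It asks that every small set of atoms be linearly independent, and is known as the \emph{spark condition}. The conditions under which efficient algorithms are known are metric. Typically they ask that the atoms be nearly orthogonal. For square dictionaries the difference is unimportant, because whitening the data removes any ill-conditioning. For overcomplete dictionaries it matters: there may be atoms that are exponentially close to each other, or to the span of a few others, in every basis. We prove that a spark condition, of larger order than uniqueness requires, is nevertheless enough for polynomial-time recovery.

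\subsection{Related Work}
Uniqueness under the spark condition was proved in \cite{aeb,hs}, by arguments that give no efficient algorithm. Spielman, Wang and Wright \cite{sww} learn every invertible dictionary in polynomial time. Our result can be seen as an overcomplete counterpart of theirs.

For overcomplete dictionaries, the clustering, spectral and alternating minimization algorithms of \cite{aajnt,agm,agmm,nw} assume incoherence or restricted isometry. Our starting point is the work of Chatterji and Bartlett \cite{cb}. They study alternating minimization at arbitrary polynomial overcompleteness, with a bound on the entries of $A^*$ in place of the usual bound on its operator norm. They assume incoherence and a close initial estimate, and they ask whether an analysis must identify the signs of $x^*$ at every step.

Moment methods do not need incoherence, but they have other requirements. The sum-of-squares algorithms of \cite{bks,mss} assume an operator norm bound, and their cost is at least polynomial in the inverse accuracy. The cost of Fourier PCA \cite{gvx} is polynomial in the inverse of the least singular value of a Khatri--Rao power of $A^*$. The improper algorithms of \cite{hm,bt} allow general dictionaries. They do not recover the atoms, and their cost is again polynomial in the inverse accuracy. Lattice methods for integer coefficients \cite{ns} need the atoms to have no short integer relations, which the spark condition does not provide.

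When the dictionary is known, Chandrasekaran, Meka and Stavropoulos \cite{cms} showed that sparse regression with a random support is tractable for essentially every matrix, at a slow prediction rate. This is the closest precedent for our sparse regression step. Like them, we set aside a small subspace. We need in addition an error proportional to the noise level and a stability property.

\subsection{Contributions}
Theorem~\ref{thm:main} gives exact recovery at a cost that depends on the conditioning only through its logarithm. To our knowledge it is the first polynomial-time guarantee that covers all polynomially overcomplete rational dictionaries of full spark at polynomially growing sparsity.

As an example, take $r=d^2$ and $A^*_j=d^{-1/2}(1,t_j,\dots,t_j^{d-1})^\top$, with nodes $t_j\in(-1,1)$ that are at least $2^{-d}$ apart. The moments of $y$ up to order $d$ depend on fewer than $r$ power sums of the nodes, so they do not even determine the dictionary. Our algorithm learns it in polynomial time without knowing its form.

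The proof has three main ingredients.
\begin{enumerate}
\item A sparse regression estimator that is accurate and stable for any list of candidate atoms, even if almost all candidates are spurious (Theorem~\ref{thm:sparse}).
\item A dictionary update that reduces the error in all but a few directions (Lemma~\ref{lem:update}). Its analysis uses stability in place of sign recovery.
\item A way to compute averages over individual atoms from samples that contain many atoms (Lemma~\ref{lem:query}). It is used to remove spurious candidates.
\end{enumerate}
The first builds on Eldan's stochastic localization \cite{eldan}, viewed as a sequence of Gaussian observations \cite{em}, and on multiplicative weights \cite{fs}. Its stability is the adaptive composition of Gaussian mechanisms familiar from differential privacy. The second uses tuples of samples that share an atom, as in \cite{agm}. The third is related to the logarithmic series used in decompounding \cite{bg}.

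The result is qualitative. The sparsity exponent is small and the polynomials have high degree, so the algorithms cited above remain better on incoherent dictionaries. We treat noiseless samples from one specific coefficient model.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:conv} proves convergence. The appendices analyze the sparse estimator and the two final steps.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, and $\mathbf e_j$ for the standard basis vectors. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Running times are in the real-number model, where we allow exponentials, Gaussian sampling and polynomial-time symmetric eigendecomposition.

For a finite measure $\nu$ on $\R^d$, let $\CP(\nu)$ be the law of the sum of the points of a Poisson process with intensity $\nu$. We call these points the \emph{summands}. Mecke's formula \cite{lpbook} states that, for $\phi\ge0$,
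\begin{equation}\label{eq:mecke}
\E\sum_{\text{summands }b}\phi(b,\text{the other summands})=\int\E\,\phi(b,\text{all summands})\,\nu(db).
\end{equation}
We say that a law $\Prob'$ is \emph{$C$-close} to $\Prob$ if $\E_{\Prob}(d\Prob'/d\Prob)^2\le C$. Then $\Prob'(G)\le\sqrt{C\,\Prob(G)}$ for every event $G$, and the total variation distance is at most $\sqrt{C-1}$. Closeness is preserved by post-processing, and the constants multiply under independent products.

\section{Algorithm}\label{sec:alg}
Let $\cB$ be the collection of the $2r$ \emph{signed atoms} $\pm A^*_j$. Put $p=s/(2r)$ and $\nu^*=p\sum_{b\in\cB}\delta_b$. Our samples have law $\CP(\nu^*)$. The algorithm is given $r$ and $s$, and the numbers $R$ and $\gamma$ of assumption (A2) below.

The algorithm maintains a list $\cC_t$ and an invertible matrix $B_t$. We will show that every $b\in\cB$ satisfies $\|B_t(b-c)\|\le1$ for some $c\in\cC_t$. Progress consists in the growth of $B_t$.

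\begin{center}
\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1.} Set $B_0=I$ and $\cC_0=\{0\}$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Construct the estimator $\cV_t$ of Theorem~\ref{thm:sparse} from the list $B_t\cC_t$ and fresh samples $B_ty$, with $\sigma=1$ and $\delta=1/K$.
\item Compute the subspace $H_t$ and the map $\Upd_t$ of Section~\ref{sec:update}. Set $B_{t+1}=(\tfrac12P_{H_t}+2P_{H_t^\perp})B_t$.
\item Draw $N$ fresh $m$-tuples of samples. For each tuple, start from the estimate $0$ and apply $\Upd_0,\dots,\Upd_t$ in order. Let $\cC_{t+1}$ be the list of the $N$ results.
\end{enumerate}
Prune $\cC_T$ (Appendix~\ref{app:prune}) and recover the atoms exactly (Appendix~\ref{app:exact}).}}
\end{center}

With $c_0$ the constant in assumption (C2), the parameters are as follows.
\begin{enumerate}
\item Base parameter: $K=\lceil R^{3c_0}\rceil$.
\item Precision and number of rounds: $\epsilon_0=\gamma2^{-R}$ and $T=\lceil2\log_2(1/\epsilon_0)\rceil$.
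\item Tuple, list and batch sizes: $m=\lceil100\log(rT)/\log K\rceil$, $N=(2r)^{m+1}$ and $n=r^2$.
\end{enumerate}

\subsection{Sparse Regression Estimator}
At a given precision, the support of a sample may be impossible to determine. We therefore look only for a small subspace that nearly contains its atoms.

\begin{theorem}\label{thm:sparse}
Let $\cC$ be a list of at most $N$ vectors in $\R^d$, and let $\sigma>0$, $S\ge1$ and $\delta,\delta'\in(0,1/2)$. Let $\nu$ be a finitely supported measure of mass at most $S$, all of whose support points are within distance $\sigma$ of $\cC$. There is a number $D=(S\log(2N)/\delta)^{O(1)}$ with the following property. From $\cC$ and samples of $\CP(\nu)$ one can construct a randomized map $\cV$, from $\R^d$ to subspaces of dimension at most $D$, which with probability $1-\delta'$ satisfies:
\begin{enumerate}
\item[(i)] \emph{Accuracy.} If $y\sim\CP(\nu)$, then with probability at least $1-\delta$, $y$ and all its summands are within distance $D\sigma$ of $\cV(y)$.
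\item[(ii)] \emph{Stability.} For all $z\in\R^d$ and $\|\omega\|\le\sigma$, the law of $\cV(z+\omega)$ is $(1+\delta^2)$-close to the law of $\cV(z)$.
\end{enumerate}
Constructing and evaluating $\cV$ take time $\mathrm{poly}(d,N,S,1/\delta,\log(1/\delta'))$.
\end{theorem}
The measure $\nu$ need not be known, and the vectors in $\cC$ may be arbitrarily long compared with $\sigma$. The proof is in Appendix~\ref{app:sparse}. In Algorithm 1 we may take $K\le D\le K^{O(1)}$.

\subsection{Update for the dictionary}\label{sec:update}
We describe round $t$ in coordinates where all samples, atoms and estimates have been multiplied by $B_t$. Define the denoiser
\[
\cD(z)=P_{\cV_t(z)}(z+g),\qquad g\sim\mathcal N(0,I),
\]
with fresh randomness in every call. Let $\xi=y-\cD(y)$ be its residual on a sample, and set
\[
\Gamma=\E\big[\xi\xi^\top\mathbb I(\|\xi\|\le2D)\big],\qquad \lambda=\frac1{K(600D)^2},\qquad h=\lceil8D^2/\lambda\rceil.
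\]
Estimate $\Gamma$ by an average over $n$ fresh samples. Let $H_t$ be spanned by the eigenvectors of this estimate with eigenvalue above $\lambda/2$, and put $\Pi=P_{H_t^\perp}$. The estimate has trace at most $4D^2$, so $\dim H_t\le h$.

Given an estimate $\hat b$ and a tuple $(y_1,\dots,y_m)$, the map $\Upd_t$ does the following.
\begin{enumerate}
\item Draw fresh samples $y'_1,\dots,y'_n$ and compute
\[
z_i=\Pi\big(y_i-\cD(y_i-\hat b)\big),\qquad z'_l=\Pi\big(y'_l-\cD(y'_l-\hat b)\big).
\]
\item Let $\mathcal L=\{l:\|z'_l-\Pi\hat b\|\le3D\}$, and return $\hat b$ if this set is empty. Otherwise fix $o\in\mathcal L$, and let $\theta_l$ be the median over $i\le m$ of $\langle z'_l-z'_o,\,z_i-z'_o\rangle$.
\item Over probability vectors $\alpha$ on $\mathcal L$, minimize the convex function
\begin{equation}\label{eq:qp}
\Big\|\sum_l\alpha_l(z'_l-z'_o)\Big\|^2-2\sum_l\alpha_l\theta_l
\end{equation}
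to within $1/100$. Return $\hat b^+=P_{H_t}\hat b+\sum_l\alpha_lz'_l$.
\end{enumerate}
The idea is as follows. Suppose that $y_i$ contains $b$ and that $\hat b$ is close to $b$. A stable denoiser hardly reacts to the error $b-\hat b$. So $z_i$ behaves like $\Pi b$ plus a noise that is small in any fixed direction.

\section{Main Results and Assumptions}\label{sec:main}
\subsection{Assumptions}
\subsubsection*{Assumptions on $A^*$}
\begin{enumerate}
\item[(A1)] \textbf{Bounded columns:} \emph{$\|A^*_j\|\le1$ for all $j$.}
\item[(A2)] \textbf{Spark:} \emph{For some $R\le\min(d,r)$, every $R$ columns of $A^*$ are linearly independent.} We write $\gamma\in(0,1]$ for a lower bound on the least singular value of all submatrices with $R$ columns.
\end{enumerate}
\subsubsection*{Assumptions on $x^*$}
\begin{enumerate}
\item[(C1)] \textbf{Random support and signs:} \emph{$x^*$ is the sum of a $\mathrm{Poisson}(s)$ number of independent uniform elements of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_r\}$.} Its entries are thus independent, and each lies in $\{0,\pm1\}$ except with probability $O(s^2/r^2)$.
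\item[(C2)] \textbf{Sparsity level:} \emph{$s\ge2$ and $\max\{s,\ \log r,\ \log\log(4/\gamma)\}\le R^{c_0}$, where $c_0>0$ is a sufficiently small universal constant.}
\end{enumerate}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Under (A1), (A2), (C1) and (C2), Algorithm 1 returns exactly the set $\{\pm A^*_j:j\le r\}$, with probability at least $1-1/r$. Its running time and sample size are
\[
d^{O(1)}\big(r\log(4/\gamma)\big)^{O(\log r/\log R)}.
\]
\end{theorem}
Suppose that $R=d$ and that the entries of $A^*$ are rationals with $\mathrm{poly}(d)$ bits. Then the non-zero minors have magnitude at least $2^{-\mathrm{poly}(d)}$, so we can take $\log(1/\gamma)=\mathrm{poly}(d)$. This gives the following.
\begin{corollary}
Let $r=\mathrm{poly}(d)$ and $2\le s\le d^{c_0}$, with $d$ large. Suppose that $A^*$ has rational entries with $\mathrm{poly}(d)$ bits and that every $d$ of its columns are linearly independent. Under (A1) and (C1), $A^*$ can be recovered exactly, up to the order and signs of its columns, with $\mathrm{poly}(d)$ samples and operations.
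\end{corollary}
The alternating part of the algorithm does not use the spark condition.
\begin{theorem}\label{thm:conv}
Assume only (A1) and (C1). Run Algorithm 1 with any numbers $R\le r$ and $\gamma\in(0,1]$ that satisfy (C2). With probability $1-e^{-\Omega(K)}$, one can compute from $B_T$ a subspace $W_0$ of dimension $K^{O(1)}$ such that
\[
\min_{c\in\cC_T}\|P_{W_0^\perp}(b-c)\|\le2^{-T/2}\le\epsilon_0\qquad\text{for every }b\in\cB.
\]
\end{theorem}

\section{Proof of Convergence}\label{sec:conv}
We use three consequences of (C2) throughout. First, $s\le K^{1/3}$ and $\log(rT)=O(K^{1/3})$, so that $\log N=O(K^{2/3})$. Second, when $c_0$ is small, $K$ exceeds any given constant. Third, when $c_0$ is small, $r\ge R\ge K^C$ for any given constant $C$. None of the exponents hidden in $K^{O(1)}$ depends on $c_0$, which is fixed last.

``With high probability'' means with probability $1-e^{-\Omega(K)}$. Since $r,T\le N$, we use only $N^{O(1)}=e^{o(K)}$ such events, and we may assume that they all hold.

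\begin{lemma}\label{lem:update}
Suppose that every point of $B_t\cB$ is within distance $1$ of $B_t\cC_t$. With high probability, $\cV_t$ and $H_t$ have the following property. Fix $b\in\cB$, and let $y_1,\dots,y_m$ be independent samples, each conditioned to have $b$ as a summand exactly once. Let $\hat b$ be any randomized function of these samples, and let $\hat b^+$ be the output of $\Upd_t$. Then
\[
\Prob\big(\|B_t(\hat b-b)\|\le1\ \text{ and }\ \|B_{t+1}(\hat b^+-b)\|>1\big)\le\frac1{2T}.
\]
\end{lemma}
\begin{proof}
We use the coordinates of Section~\ref{sec:update}, and intersect all events with $\{\|\hat b-b\|\le1\}$. By accuracy and Markov's inequality for $\|P_{\cV_t(y)}g\|^2$, and by concentration of the estimate of $\Gamma$ in Frobenius norm, with high probability
\begin{equation}\label{eq:noise}
\Prob(\|\xi\|>2D)\le2/K,\qquad\Pi\Gamma\Pi\preceq\lambda I.
\end{equation}
For $\|\omega\|\le1$, the law $\mathcal N(\omega,I)$ is $e$-close to $\mathcal N(0,I)$. Together with stability, this shows that
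\begin{equation}\label{eq:stable}
\text{the law of $\cD(z+\omega)$ is $3$-close to the law of $\cD(z)$.}
\end{equation}
Also, if $y$ is conditioned to contain $b$ exactly once, then $y-b$ has density at most $e^p\le2$ with respect to the law of a sample.

\emph{Step 1: the medians are accurate.} Fix $l,l'\le n$. Let $G_{ll'}$ be the event that
\begin{equation}\label{eq:bad}
|\langle z'_l-z'_{l'},\,z_i-\Pi b\rangle|>\|z'_l-z'_{l'}\|/(600D)
\end{equation}
for at least $m/2$ values of $i$. This event involves $m+2$ calls to $\cD$.

Consider the ideal experiment in which these calls use $b$ in place of $\hat b$. There $z_i-\Pi b=\Pi\xi_i$, where the $\xi_i$ are independent of each other and of $(z'_l,z'_{l'})$. Each $\xi_i$ has density at most $2$ with respect to the law of $\xi$. By \eqref{eq:noise} and Chebyshev's inequality, given $(z'_l,z'_{l'})$, each inequality \eqref{eq:bad} has probability at most $2(2/K+\lambda(600D)^2)=6/K$. So the ideal probability of $G_{ll'}$ is at most $(24/K)^{m/2}$.

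Condition on all samples and on $\hat b$. The $m+2$ calls are then independent, so by \eqref{eq:stable} their joint law is $3^{m+2}$-close to the ideal one. Averaging and using Jensen's inequality,
\[
\Prob(G_{ll'})\le\big(3^{m+2}(24/K)^{m/2}\big)^{1/2}\le K^{-m/5}\le(rT)^{-20}.
\]
Hence no $G_{ll'}$ occurs, except with probability $1/(4T)$. Since $\|z'_l-z'_o\|\le6D$ for $l\in\mathcal L$, we then have
\begin{equation}\label{eq:median}
|\theta_l-\langle z'_l-z'_o,\,\Pi b-z'_o\rangle|\le1/100\qquad\text{for all }l\in\mathcal L.
\end{equation}

\emph{Step 2: the convex hull is close to $\Pi b$.} Condition on $\hat b$. Call $l$ \emph{good} if $y'_l$ contains $b$ exactly once and $\xi'_l=y'_l-\cD(y'_l-\hat b)-b$ has norm at most $2D$. Good indices belong to $\mathcal L$.

Given that $y'_l$ contains $b$ exactly once, the law of $\xi'_l$ is $6$-close to that of $\xi$. Under this conditional law, \eqref{eq:noise} and Cauchy--Schwarz give
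\[
\Prob(\|\xi'_l\|>2D)\le\sqrt{12/K}\le1/2,\qquad \big\|\E[\Pi\xi'_l\,\mathbb I(\|\xi'_l\|\le2D)]\big\|\le\sqrt{6\lambda}.
\]
So each $l$ is good with probability at least $p/4$, and given that it is good, $\Pi\xi'_l$ has mean of norm at most $1/20$. With high probability there are at least $np/8\ge r/8$ good indices. By Hoeffding's inequality for bounded vectors, the average of their $z'_l$ is within $1/10$ of $\Pi b$. The total failure probability in this step is $e^{-\Omega(K)}\le1/(4T)$.

\emph{Step 3: contraction.} By \eqref{eq:median}, the objective \eqref{eq:qp} is uniformly within $2/100$ of $\|\sum_l\alpha_lz'_l-\Pi b\|^2-\|\Pi b-z'_o\|^2$. With Step 2 this gives
\[
\|\Pi(\hat b^+-b)\|^2\le\frac1{100}+\frac4{100}+\frac1{100}<\frac1{16}.
\]
The component of the error in $H_t$ is unchanged, so it has norm at most $1$. After applying $\frac12P_{H_t}+2\Pi$, the squared error is at most $1/4+4/16<1$.
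\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Step 1.} We show by induction that every point of $B_t\cB$ is within distance $1$ of $B_t\cC_t$. For $t=0$ this is (A1). Suppose it holds up to round $t$, and fix $b\in\cB$.

The tuples drawn in round $t$ are independent of the maps constructed so far. With probability $(pe^{-p})^m\ge(2r)^{-m}$, every sample in a tuple contains $b$ exactly once. Given this, Lemma~\ref{lem:update} and a union bound over the rounds show that the result $c$ satisfies $\|B_{t+1}(b-c)\|\le1$ with probability at least $1/2$. So one of the $N$ tuples succeeds, except with probability $e^{-r}$.

\emph{Step 2.} If $4h>d$, take $W_0=\R^d$. Otherwise, since $\dim H_t\le h$, the matrix $\frac12P_{H_t}+2P_{H_t^\perp}$ multiplies every $4h$-dimensional volume by at least $2^{-h}2^{3h}$. Hence the $4h$ smallest singular values of $B_T$ have product at least $2^{2hT}$, and the largest of them is at least $2^{T/2}$. Let $W_0$ be spanned by the corresponding right singular vectors. Then $\|P_{W_0^\perp}v\|\le2^{-T/2}\|B_Tv\|$ for every $v$, which proves the theorem.
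\end{proof}

It remains to remove the spurious candidates and to recover the missing directions. The next two propositions do this under all four assumptions. They are proved in Appendices~\ref{app:prune} and~\ref{app:exact}. Both procedures take time $\mathrm{poly}(d,N)$ and succeed with high probability.

\begin{proposition}\label{prop:prune}
From $W_0$ and $\cC_T$ one can compute a subspace $W\supseteq W_0$ of dimension $K^{O(1)}$ and a sublist $\cC'\subseteq\cC_T$ with the following property, for a known $\epsilon_1=2^{K^{O(1)}}\epsilon_0$. Say that $c$ \emph{represents} $b$ if $\|P_{W^\perp}(b-c)\|\le\epsilon_1$. Every member of $\cC'$ represents a signed atom, and all but a $1/K$ fraction of the signed atoms are represented in $\cC'$.
\end{proposition}
\begin{proposition}\label{prop:exact}
From $W$, $\cC'$ and $\cC_T$ one can compute $\cB$ exactly.
\end{proposition}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
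Combine Theorem~\ref{thm:conv} with the two propositions. The failure probability is $e^{-\Omega(K)}\le1/r$. The cost is $\mathrm{poly}(d,N)$, where $N=(rT)^{O(\log r/\log K)}$ and $T=O(r+\log(1/\gamma))$.
\end{proof}

\section{Conclusion}
In the model studied here, ill-conditioning is not a computational obstacle to learning an overcomplete dictionary. Several questions remain. We need independence of $s^{O(1)}$ atoms, and it would be interesting to bring this close to the $2s$ of the uniqueness theorems. Our update subtracts the same estimate from several samples, which uses the discreteness of the coefficients, so continuous coefficients need a further idea. The pruning step uses the Poisson number of summands. Finally, we do not know whether the dependence on $\log(1/\gamma)$ can be removed, as it can for square dictionaries.

\appendix
\section{Analysis of the Sparse Estimator}\label{app:sparse}
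We prove Theorem~\ref{thm:sparse}. Rescale so that $\sigma=1$, and repeat entries so that $\cC$ has exactly $N$ members. Set
\[
\beta=\frac{\delta}{100S},\qquad L=4\log(N/\beta^3)+6,\qquad\Lambda=4L(10S/\delta)^2,\qquad\tau=\beta^2/\Lambda,\qquad\eta=\tau/N.
\]

\subsection{The localization process}
The process takes an input $z\in\R^d$ and a probability vector $\mu$ on $\cC$. It starts from $w_0=\mu$ and $q_0=0$. A candidate $c$ is \emph{live} at step $t$ if $q_t(c)\le L$. For $t=0,\dots,N-1$, put
\begin{gather*}
\Sigma_t=I+\sum_{c\text{ live}}\big(w_t(c)+1/N\big)cc^\top,\qquad M_t=\sqrt\eta\,\Sigma_t^{-1/2},\qquad\zeta_t=M_tz+g_t,\\
u_t(c)=M_tc\cdot\mathbb I(c\text{ live}),\qquad q_{t+1}(c)=q_t(c)+\|u_t(c)\|^2,\\
w_{t+1}(c)=w_t(c)\exp\big(\langle u_t(c),\zeta_t\rangle-\tfrac12\|u_t(c)\|^2\big),
\end{gather*}
where the $g_t$ are independent standard Gaussian vectors. Let $Q=\frac1N\sum_t\Sigma_t^{-1}$. The output $V$ is spanned by the eigenvectors of $Q$ with eigenvalue below $1/2$. Since $0\preceq Q\preceq I$,
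\begin{equation}\label{eq:V}
\dim V\le2\tr(I-Q),\qquad\dist(v,V)^2\le2v^\top Qv.
\end{equation}

Define the \emph{energy} of a vector $v$ by $\cE_t(v)=\sum_{i\le t}\|M_iv\|^2$. The quantities $M_t,u_t,w_t,q_{t+1}$ and $\cE_t(v)$ are determined by $\zeta_0,\dots,\zeta_{t-1}$. By construction,
\begin{equation}\label{eq:iso}
\sum_c\big(w_t(c)+1/N\big)u_t(c)u_t(c)^\top=\eta(I-\Sigma_t^{-1})\preceq\eta I,\qquad\cE_t(v)\le\tau\|v\|^2.
\end{equation}
In particular $\|u_t(c)\|^2\le\min\{\tau,\eta/w_t(c)\}$, and $q_t(c)\le L+1$ at all times.

The likelihood ratio of the observations under input $z+\omega$, relative to input $z$, is $\exp(\sum_t\langle M_t\omega,g_t\rangle-\frac12\cE_{N-1}(\omega))$. By \eqref{eq:iso}, its second moment is at most $e^\tau\le1+\beta^2$ when $\|\omega\|\le1$. This proves stability for every $\mu$, and also for a random $\mu$ that is independent of the input.

Say that $c$ is \emph{lost against $v$} if there is a step $t$ with $q_t(c)\le L<q_{t+1}(c)$ and $\cE_t(v)\le\Lambda$. Let $\ell_\mu(c,v)$ be the probability of this event on input $v+c$.

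\begin{lemma}\label{lem:lost}
For every $\mu$ and every $v\in\R^d$, we have $\sum_c\mu(c)\ell_\mu(c,v)\le3\beta$.
\end{lemma}
\begin{proof}
Write $\Prob_0$ and $\Prob_c$ for the laws of the process on inputs $v$ and $v+c$. Put $j_t(c)=\langle u_t(c),M_tv\rangle$ and $J_t(c)=\sum_{i<t}j_i(c)$. Let $G_t(c)$ be the event that $c$ is live at step $t$, that $\cE_t(v)\le\Lambda$, and that $J_i(c)\ge-1$ for all $i\le t$. On this event, the likelihood ratio of $\zeta_0,\dots,\zeta_{t-1}$ satisfies
\[
\mu(c)\,\frac{d\Prob_c}{d\Prob_0}=w_t(c)e^{-J_t(c)}\le e\,w_t(c).
\]
Therefore, by \eqref{eq:iso},
\[
\sum_c\mu(c)\,\E_c\sum_tj_t(c)^2\,\mathbb I(G_t(c))\le e\,\E_0\sum_t\mathbb I(\cE_t(v)\le\Lambda)\,\eta\|M_tv\|^2\le e\eta\Lambda.
\]
Draw $c\sim\mu$, run the process on $v+c$, and suppose that $c$ is lost at step $t^*$. If $J_t(c)<-1$ for some $t\le t^*$, then Cauchy--Schwarz gives $\sum_tj_t(c)^2\mathbb I(G_t(c))\ge1/N$. This has probability at most $e\tau\Lambda\le\beta$.

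The event $\mu(c)<\beta/N$ has probability at most $\beta$. Next, apply Ville's inequality to the martingale $\exp(-\frac12\sum_{i<t}\langle u_i(c),g_i\rangle-q_t(c)/8)$. Except with probability $\beta$, it gives
\[
\sum_{i<t}\langle u_i(c),g_i\rangle\ge-q_t(c)/4-2\log(1/\beta)\qquad\text{for all }t.
\]
Outside these three events, for all $t\le t^*$,
\[
\log w_t(c)=\log\mu(c)+J_t(c)+\frac{q_t(c)}2+\sum_{i<t}\langle u_i(c),g_i\rangle\ge\frac{q_t(c)-(L-2)}4.
\]
When $q_t(c)$ first reaches $L-2$, it is at most $L-1$. From then through step $t^*$ we have $w_t(c)\ge1$, and so $\|u_t(c)\|^2\le\eta$. Hence $q_{t^*+1}(c)\le L-1+\tau\le L$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rank}
For every $\mu$ and every input $z$,
\[
\E\sum_t\mathbb I(\cE_t(z)\le\Lambda)\,\eta\tr(I-\Sigma_t^{-1})\le31(L+1).
\]
\end{lemma}
\begin{proof}
Put $L'=L+1$. By \eqref{eq:iso}, $\eta\tr(I-\Sigma_t^{-1})=\sum_c(w_t(c)+1/N)\|u_t(c)\|^2$. The terms with $1/N$ sum to at most $L'$ over all $t$.

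For the other terms, let $\Phi_t=\sum_cw_t(c)(2L'-q_t(c))$, so that $\Phi_t\ge L'\sum_cw_t(c)$. Put $j_t(c)=\langle u_t(c),M_tz\rangle$. When $\cE_t(z)\le\Lambda$, we have $|j_t(c)|\le\sqrt{\tau\Lambda}\le1$. For $|j|\le1$ we have $e^j\le1+2|j|\le1+1/N+Nj^2$. So on this event
\begin{align*}
\E[\Phi_{t+1}\mid\zeta_0,\dots,\zeta_{t-1}]&=\sum_cw_t(c)e^{j_t(c)}\big(2L'-q_{t+1}(c)\big)\\
&\le(1+2/N)\Phi_t-\sum_cw_t(c)\|u_t(c)\|^2+2L'\tau\|M_tz\|^2.
\end{align*}
Multiply by $(1+2/N)^{-t-1}\in[e^{-2},1]$, and sum over the steps with $\cE_t(z)\le\Lambda$. Over these steps, the expected total of $\sum_cw_t(c)\|u_t(c)\|^2$ is at most $e^2(\Phi_0+2L'\tau\Lambda)\le4e^2L'\le30L'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\emph{Step 1: choosing the weights.} Let $\mu_1$ be uniform. In round $i=1,\dots,n_0$, draw a fresh $y\sim\CP(\nu)$. For each $c$, run the process with weights $\mu_i$ on $y+c$, and let $\chi_i(c)$ indicate that $c$ is lost against $y$. Set $\mu_{i+1}(c)\propto\mu_i(c)2^{\chi_i(c)}$. Comparing one weight with the total weight gives, for every $c$,
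\[
(\log2)\sum_i\chi_i(c)\le\log N+\sum_i\sum_{c'}\mu_i(c')\chi_i(c').
\]
By Lemma~\ref{lem:lost} and Azuma's inequality, $n_0=O(\beta^{-2}\log(N/\delta'))$ rounds ensure that, with probability $1-\delta'$,
\begin{equation}\label{eq:trained}
\frac1{n_0}\sum_i\E_y\,\ell_{\mu_i}(c,y)\le5\beta\qquad\text{for every }c\in\cC.
\end{equation}
The map $\cV$ runs the process with $\mu_i$ for a uniformly random $i$. It returns $V$ if
\[
\dim V\le D:=\lceil124(L+1)/(\tau\delta)+2\Lambda/\tau\rceil,
\]
and it returns $\{0\}$ otherwise. Stability was proved above.

\emph{Step 2: accuracy.} For $b$ in the support of $\nu$, fix $c(b)\in\cC$ within distance $1$ of $b$. Run the process on $y\sim\CP(\nu)$. Except with probability $\delta/10$, there are at most $10S/\delta$ summands; assume this.

If $c(b)$ is live at step $t$, then $\cE_t(b)\le(\sqrt{L+1}+\sqrt\tau)^2\le4L$. So as long as $c(b)$ is live for every summand $b$, any sum of summands has energy at most $\Lambda$. It follows that the first such $c(b)$ whose $q$-value exceeds $L$, if there is one, is lost against $y-b$.

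By \eqref{eq:mecke}, the probability of this is at most
\[
\int\Prob\big(c(b)\text{ is lost against }y\text{ on input }y+b\big)\,\nu(db).
\]
Changing the input from $y+b$ to $y+c(b)$ costs at most $\beta$ in total variation. By \eqref{eq:trained}, the integral is at most $6\beta S\le\delta/10$.

In the remaining case, $v^\top Qv=\cE_{N-1}(v)/\tau\le\Lambda/\tau$ for $v=y$ and for every summand $v$. By Lemma~\ref{lem:rank} and Markov's inequality, $\tr(I-Q)\le62(L+1)/(\tau\delta)$, except with a further probability $\delta/2$. Now \eqref{eq:V} gives (i). \qed

\section{Pruning the List: Proof of Proposition~\ref{prop:prune}}\label{app:prune}
We use the following consequence of (A2):
\begin{equation}\label{eq:count}
\text{if $\dim U=k<R$, then at most $k$ atoms are within distance $\gamma/(2R)$ of $U$.}
\end{equation}
Indeed, among $k+1$ such atoms, some combination with a unit coefficient vector is orthogonal to $U$. It has norm less than $\gamma$, contrary to (A2). Note that every quantity of the form $2^{K^{O(1)}}\epsilon_0$ is below $\gamma/(2R)$.

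In the rest of this appendix, all samples, atoms and candidates are projected onto $W_0^\perp$. Write $\cC$ for the projected list $\cC_T$. For $b\in\cB$, fix $c(b)\in\cC$ within $\epsilon_0$ of $b$. Let $y^{(t)}\sim\CP(t\nu^*)$, which for integer $t$ is a sum of $t$ samples. Put $q=K^2$ and $a=\lceil2\log_2r\rceil$.

\subsection{Averages over single atoms}
\begin{lemma}\label{lem:query}
Consider any randomized test on $\R^d$, and let $F(z)$ be the probability that it accepts $z+y^{(q)}$. For $1\le a'\le a$, one can estimate $\sum_{b\in\cB}F(b)^{a'}$ to within $1/r$, with high probability, using $\mathrm{poly}(r)$ samples and runs of the test.
\end{lemma}
\begin{proof}
Let $\nabla_b\phi(z)=\phi(z+b)-\phi(z)$. The Fock space identity \cite{lp} states that a square-integrable function $\Phi$ of a Poisson process with intensity $\nu$ satisfies
\[
\E\Phi^2=\sum_{k\ge0}\frac1{k!}\int\big(\E\nabla_{b_1}\cdots\nabla_{b_k}\Phi\big)^2\,d\nu^{\otimes k},
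\]
where $\nabla_b\Phi$ is the change caused by adding the point $b$. Apply this with intensity $q\nu^*$ to the acceptance probability at $z+y^{(q)}$, which lies in $[0,1]$. By Cauchy--Schwarz, for every $z$,
\begin{equation}\label{eq:smooth}
\int|\nabla_{b_1}\cdots\nabla_{b_k}F(z)|\,d(\nu^*)^{\otimes k}\le\sqrt{k!}\,(s/q)^{k/2}\le(ks/q)^{k/2}.
\end{equation}
Let $G=F^{a'}$. Iterating the product rule for differences gives
\[
\nabla_{b_1}\cdots\nabla_{b_k}G(z)=\sum_{\pi:[k]\to[a']}\ \prod_{i=1}^{a'}\Big(\prod_{l:\pi(l)=i}\nabla_{b_l}\Big)F\Big(z+\sum_{l:\pi(l)>i}b_l\Big).
\]
The variables with $\pi(l)=1$ occur only in the first factor. Integrate them out using \eqref{eq:smooth}, which is uniform in $z$. Then do the same for those with $\pi(l)=2$, and so on. We obtain
\[
\int|\nabla_{b_1}\cdots\nabla_{b_k}G(z)|\,d(\nu^*)^{\otimes k}\le\big(a\sqrt{ks/q}\big)^k.
\]
For $k=\lceil3\log_2r\rceil$, the right side is at most $2^{-k}\le r^{-3}$.

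Let $\psi(t)=\E\,G(y^{(t)})$. The process $y^{(t)}$ has generator $\int\nabla_b\,\nu^*(db)$. Hence $|\psi^{(k)}(t)|\le r^{-3}$ for all $t\ge0$, and
\[
\sum_{b\in\cB}G(b)=\psi'(0)/p+2r\psi(0).
\]
Interpolate $\psi$ by a polynomial at $0,\dots,k-1$. With $\Delta$ the forward difference, the interpolant has derivative $\sum_{i=1}^{k-1}(-1)^{i-1}\Delta^i\psi(0)/i$ at $0$. By the interpolation error formula, this differs from $\psi'(0)$ by at most $\sup|\psi^{(k)}|/k\le r^{-3}$. As a combination of $\psi(0),\dots,\psi(k-1)$, its coefficients have total magnitude at most $2^k\le2r^3$.

Finally, $\psi(t)$ is the probability that $a'$ runs of the test all accept, when their inputs are a common $y^{(t)}$ plus independent copies of $y^{(q)}$. We estimate each value to within $r^{-7}$ by simulation. Since $1/p\le r$, the total error is at most $1/r$.
\end{proof}

\subsection{Tests that separate candidates}
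Let $\mathcal U=\cC\cup(\cC-\cC)$.
\begin{lemma}\label{lem:flag}
With high probability one can construct a randomized map $\cV^*$, to subspaces of dimension at most $D_1=K^{O(1)}$, with the following properties. Say that $V$ \emph{flags} $u$ if $\dist(u,V)\le D_1\epsilon_0$. For all $u\in\mathcal U$, all $z$ and all $\|\omega\|\le\epsilon_0$:
\begin{enumerate}
\item[(i)] $\cV^*(y^{(q)}+u+\omega)$ flags $u$ with probability at least $1-1/K$;
\item[(ii)] the laws of $\cV^*(z+\omega)$ and $\cV^*(z)$ are within $1/K$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\mathcal U'=\mathcal U$. Let $\pi$ be the uniform distribution on $\mathcal U'$. Apply Theorem~\ref{thm:sparse} to the measure $q\nu^*+\pi$ and the list $\mathcal U$, with $\sigma=\epsilon_0$ and $\delta=1/(100K^2)$.

With probability $1/e$, exactly one summand comes from $\pi$. So on average over $u\in\mathcal U'$, the resulting map fails to flag $u$ on input $y^{(q)}+u$ with probability at most $3\delta$. For at least half of $\mathcal U'$ this probability is at most $6\delta$. Estimate these probabilities to within $\delta$, delete from $\mathcal U'$ all $u$ whose estimate is at most $7\delta$, and repeat.

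After $O(\log N)\le K$ rounds, $\mathcal U'$ is empty. Let $\cV^*$ return the sum of the subspaces produced by independent runs of all these maps. A shift by $\omega$ costs at most $K\delta$ in total variation, and $8\delta+K\delta\le1/K$.
\end{proof}

Set
\[
D_2=2K(D_1+\dim W_0),\qquad\kappa=\frac1{200D_2},\qquad\theta=\frac1{600KD_2^2}.
\]
By simulation, divide $\mathcal U$ into \emph{light} and \emph{heavy} vectors. We require that $\cV^*(y^{(q)})$ flags each light vector with probability at most $2\theta$, and each heavy vector with probability at least $\theta$.

\begin{lemma}\label{lem:heavy}
One can compute a subspace $W_1$ of dimension $K^{O(1)}$ that is within distance $2^{K^{O(1)}}\epsilon_0$ of every heavy vector.
\end{lemma}
\begin{proof}
Let $k=\lfloor D_1/\theta\rfloor+1$. Choose heavy vectors $u_1,\dots,u_k$ greedily, each as far as possible from the span of the earlier ones. Let $\Delta_1\ge\dots\ge\Delta_k$ be these distances, and let $W_1$ be the span. Every heavy vector is within $\Delta_k$ of $W_1$, so we may assume $\Delta_k>0$.

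By Gram--Schmidt, $[u_1\cdots u_k]=O\,\mathrm{diag}(\Delta_i)\,U$. Here $O$ has orthonormal columns, and $U$ is unit upper triangular with entries of magnitude at most $1$. Since $\det U=1$ and $\|U\|_{op}\le k$, the least singular value of $[u_1\cdots u_k]$ is at least $\Delta_kk^{-k}$.

The expected number of flagged $u_i$ exceeds $D_1$. So some subspace of dimension at most $D_1$ flags more than $D_1$ of them. A combination of these with a unit coefficient vector is orthogonal to that subspace, and has norm at most $\sqrt kD_1\epsilon_0$. Thus $\Delta_k\le k^{k+1}D_1\epsilon_0$.
\end{proof}

\subsection{The pruning rule}
Let $c\in\cC$, and let $Z$ be a set of light vectors. Consider the test that accepts $z$ if $\cV^*(z)$ flags $c$ and $\cV^*(z-c)$ flags no member of $Z$. Let $F_{c,Z}$ be the corresponding function in Lemma~\ref{lem:query}. It decreases as $Z$ grows. Put $\Psi(c,Z)=\sum_bF_{c,Z}(b)^a$. We apply the following rule to each $c$, using Lemma~\ref{lem:query} to estimate all sums to within $1/r\le\kappa$.
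\begin{enumerate}
\item Reject $c$ if the estimate of $\sum_bF_{c,\emptyset}(b)$ exceeds $2D_2$.
\item Start from $Z=\emptyset$. As long as adding some light vector to $Z$ lowers the estimate of $\Psi(c,Z)$ by at least $4\kappa$, add it.
\item Put $c$ in $\cC'$ if the final estimate of $\Psi(c,Z)$ is at least $1/2$.
\end{enumerate}
If $c$ passes the first step, then $\Psi(c,\emptyset)\le\sum_bF_{c,\emptyset}(b)\le3D_2$. Each addition lowers $\Psi$ by at least $2\kappa$, so $|Z|\le300D_2^2$.

\emph{Most atoms are kept.} By \eqref{eq:count}, any output of $\cV^*$ flags $c(b)$ for at most $2(D_1+\dim W_0)=D_2/K$ signed atoms $b$. Hence $\sum_bF_{c(b),\emptyset}(b')\le D_2/K$ for every $b'\in\cB$. Sum over $b'$ and apply Markov's inequality. For all but a $1/K$ fraction of the $b$, we get $\sum_{b'}F_{c(b),\emptyset}(b')\le D_2$, so $c(b)$ passes the first step. By Lemma~\ref{lem:flag},
\[
F_{c(b),Z}(b)\ge1-2/K-2\theta|Z|\ge1-3/K.
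\]
Thus $\Psi(c(b),Z)\ge0.9$, and $c(b)\in\cC'$.

\emph{Only atoms are kept.} Let $c\in\cC'$, so that $\Psi(c,Z)\ge0.49$ for the final $Z$. The signed atoms with $F_{c,\emptyset}(b)<1/2$ contribute at most $2r2^{-a}\le0.01$, and there are at most $6D_2$ others. So some $b$ has $F_{c,Z}(b)^a\ge0.08/D_2=16\kappa$.

Suppose that $u=c(b)-c$ is light. By Lemma~\ref{lem:flag}(i), $F_{c,Z\cup\{u\}}(b)^a\le K^{-a}\le\kappa$. Adding $u$ would then lower the estimate by at least $13\kappa$, and the second step would not have stopped. So $u$ is heavy. By Lemma~\ref{lem:heavy}, $c$ represents $b$, with $W=W_0+W_1$. \qed

\section{Exact Recovery: Proof of Proposition~\ref{prop:exact}}\label{app:exact}
Write $P=P_{W^\perp}$ and $w=\dim W$. With high probability, every sample used below has at most $K$ summands.

Choose a maximal subset of $P\cC'$ in which any two members satisfy $\|c\pm c'\|>2\epsilon_1$ for both signs. Its members represent different columns. After changing the signs of columns of $A^*$, they form a matrix $\bar A=(\bar A_j)_{j\in\cI}$ with $\cI\subseteq[r]$ and $\|\bar A_j-PA^*_j\|\le\epsilon_1$.

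Apply Theorem~\ref{thm:sparse} to the samples $Py$ and the list $P\cC_T$, with $\sigma=\epsilon_1$ and $\delta=1/K$. This gives a map $\cV$ and a bound $D=K^{O(1)}$.

\subsection{Exceptional columns and decoding}
Let $k=D+w+3K$ and $\epsilon_2=100kK^2\epsilon_1$. A \emph{near-relation} is a $k$-sparse vector $v\in\R^r$ with $\|v\|\le3K$ and $\|PA^*v\|\le\epsilon_2$. Let $\cX$ be the set of indices $j$ such that $|v_j|\ge1/(100K)$ for some near-relation $v$. Put $\cJ=\cI\setminus\cX$. These two sets are used only in the analysis.

\begin{lemma}\label{lem:exc}
We have $|\cX|\le kw$ and $|\cJ|\ge(1-2/K)r$.
\end{lemma}
\begin{proof}
Suppose that $|\cX|>kw$. Then we can choose near-relations $v^0,\dots,v^w$, each with an entry of magnitude at least $1/(100K)$ outside the supports of the earlier ones. On these coordinates they form a triangular matrix with entries at most $3K$ in magnitude. Bounding its determinant shows that its least singular value is at least $2^{-K^{O(1)}}$.

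Some combination $v$ of the $v^i$, with a unit coefficient vector, has $P_WA^*v=0$. It has at most $k(w+1)\le R$ non-zero entries. So (A2) gives
\[
\gamma2^{-K^{O(1)}}\le\|A^*v\|=\|PA^*v\|\le\sqrt{w+1}\,\epsilon_2,
\]
which contradicts $\epsilon_2=2^{K^{O(1)}}\gamma2^{-R}$.

At most $r/K$ columns have neither sign represented in $\cC'$. If a column $j'\notin\cI$ is represented, then by maximality some $\mathbf e_{j'}\pm\mathbf e_j$ is a near-relation, so $j'\in\cX$. Since $kw\le r/K$, the second claim follows.
\end{proof}

For $z\in W^\perp$, define $\Dec(z)$ as follows. Let $O$ be the set of $j\in\cI$ with $\dist(\bar A_j,\cV(z))\le(D+1)\epsilon_1$. By \eqref{eq:count}, $|O|\le D+w$. Over vectors supported on $O$, let $\hat x$ minimize
\[
\|x\|^2+\|\bar Ax-z\|^2/(20K\epsilon_1)^2.
\]
Round $\hat x$ to the nearest integer vector $\tilde x$. Return $\tilde x$ if $\|\tilde x\|_1\le K$ and $\|\bar A\tilde x-z\|\le2K\epsilon_1$, and fail otherwise.

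\begin{lemma}\label{lem:dec}
Fix $\omega\in W^\perp$ with $\|\omega\|\le\epsilon_1$, and let $y=A^*x^*$ be a sample. Except with probability $\delta_0=4s/K$, the vector $x^*$ is supported on $\cJ$ and $\Dec(Py+\omega)=x^*$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:exc} and Theorem~\ref{thm:sparse}. Except with probability $(2s+3)/K$, we have $\|x^*\|_1\le K$ and $x^*$ is supported on $\cJ\cap O$. The objective at $x^*$, and hence at $\hat x$, is then at most $\|x^*\|^2+0.01$. In particular $\|\hat x\|\le K+1$ and $\|\bar A\hat x-z\|\le40K^2\epsilon_1$, so $v=\hat x-x^*$ is a near-relation. Its entries on $\cJ$ are therefore smaller than $1/(100K)$ in magnitude, and
\[
\|v\|^2=\|\hat x\|^2-\|x^*\|^2-2\langle x^*,v\rangle\le0.01+0.02.
\]
So $\hat x$ rounds to $x^*$, which passes both checks.
\end{proof}

\subsection{Recovering most of the atoms}
Draw $r^5$ samples. For each sample $y$, each $j\in\cI$ and each sign, run $\Dec(Py\mp\bar A_j)$. If it returns $\tilde x$, call $\tilde x\pm\mathbf e_j$ a \emph{proposal}. The \emph{label} $\ell(y)$ is a proposal of least $\ell_1$ norm. Samples without a proposal are unlabelled. Compute
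\[
\hat A\in\arg\min_{A\in\R^{d\times|\cI|}}\ \sum_{y\text{ labelled}}\|y-A\,\ell(y)\|_1.
\]
The constraint matrix of this linear program has small integer entries, so it can be solved exactly in polynomially many operations \cite{tardos}. We claim that $\hat A_j=A^*_j$ for all $j\in\cJ$.

Every proposal differs from $x^*$ by an integer near-relation, so it agrees with $x^*$ outside $\cX$. Call a sample \emph{clean} if $x^*$ is supported on $\cJ$ and is itself a proposal. In that case $\ell(y)=x^*$. By \eqref{eq:mecke} and Lemma~\ref{lem:dec}, for every $j\in\cJ$,
\[
\E\big[|x^*_j|\,\mathbb I(\text{not clean})\big]\le2p\delta_0=s\delta_0/r.
\]
Let $v$ be supported on $\cJ$. Conditioning on one summand and using the symmetry of the signs of the others gives $\E|\langle v,x^*\rangle|\ge(1-e^{-s})\|v\|_1/r$. Since $s\delta_0\le4K^{-1/3}$, we conclude that
\[
\E\Big[|\langle v,x^*\rangle|\,\big(\mathbb I(\text{clean})-\mathbb I(\text{not clean})\big)\Big]\ge\frac{\|v\|_1}{2r}.
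\]
Restricting to samples with at most $K$ summands changes the left side by $e^{-\Omega(K)}\|v\|_1$. Apply Hoeffding's inequality on a $1/(100rK)$-net of the $\ell_1$ unit sphere, which has at most $(300rK)^r$ points. With high probability, the empirical version of the left side is positive for all $v\ne0$.

Now suppose that a row of $\hat A$ differs from the true row by $v\ne0$ on $\cJ$, and correct these entries. The loss on each clean sample falls by $|\langle v,x^*\rangle|$. On any other sample it rises by at most $|\langle v,x^*\rangle|$, because $\ell(y)$ agrees with $x^*$ on $\cJ$. The total loss falls, which is a contradiction. This proves the claim.

\subsection{Recovering all of the atoms}
\emph{Candidates.} Draw $r^2$ fresh samples. For each sample $y$ and each $c\in\cC_T$, run $\Dec(P(y-c))$. If it returns $\tilde x$, record the candidate $u=y-\hat A\tilde x$. Suppose that $c$ represents $b$ and that $y$ contains $b$ exactly once. Then $u=b$ with probability at least $1-2\delta_0$, by Lemma~\ref{lem:dec}. Every signed atom is represented in $\cC_T$, so with high probability every signed atom is a candidate.

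\emph{Test.} Let $M=kw+3K$, and draw $n_1=\lceil8M/p\rceil$ fresh samples. For each candidate $u\ne0$, go through these samples in order. Select $y$ if $\Dec(P(y-u))$ returns a vector $\tilde x$ such that $y-u=\hat A\tilde x$, and the support of $\tilde x$ is disjoint from the supports selected earlier. Accept $u$ once $M$ samples have been selected.

\emph{Every signed atom is accepted.} Let $u\in\cB$. While fewer than $M$ samples have been selected, their supports cover at most $MK$ indices. So the next sample is selected with probability at least
\[
pe^{-p}(1-2\delta_0-sMK/r)\ge p/2.
\]
By a Chernoff bound, $u$ is accepted except with probability $e^{-M}$.

\emph{Nothing else is accepted.} Any given pair of signed atoms, possibly equal, occurs among the summands of a sample with probability at most $p^2$. Since $n_1p^2\le1$, with high probability no pair occurs in $K$ of the samples.

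Let $u$ be accepted. The selected supports are disjoint, so at least $3K$ of them avoid $\cX$. For each of these samples, $u=A^*(x^*-\tilde x)$. By (A2), the $2K$-sparse integer vector $v=x^*-\tilde x$ is the same for all of them. At least $K$ of these supports also avoid the support of $v$, and for those samples $x^*$ agrees with $v$ on the support of $v$. If $\|v\|_1\ge2$, these $K$ samples share a pair of summands, which we have excluded. Hence $v=\pm\mathbf e_j$ for some $j$, and $u\in\cB$.

The accepted candidates are therefore exactly the signed atoms. \qed

\end{document}
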